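# A SHORT PROOF OF THE INDEPENDENT NATURAL EXTENSION THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. De Cooman, Miranda and Zaffalon proved that finitely many coherent lower previsions on finite spaces have a smallest many-to-one and a smallest many-to-many epistemically independent product, and that the two coincide. We give a short proof of this theorem, for Walley's strong notion of coherence and with no positivity assumptions. The only result we import is that a coherent lower prevision is a lower envelope of expectations. Conditioning events of probability zero are handled by overwriting as few variables as possible until one of these events has positive probability. This argument also shows that every strongly factorising coherent lower prevision is many-to-many independent, which answers a question of the same authors. The explicit formula for the smallest product, and its marginalisation, associativity, factorisation and external additivity properties, follow in a few lines each.

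*Key words and phrases.* Coherent lower previsions, epistemic independence, independent natural extension, productivity, zero probability.

## 1. INTRODUCTION

**Background and motivation.** This paper concerns the most cautious way to combine imprecise probability models for variables that are judged irrelevant to one another. Such a judgement can be read in two ways. On the *many-to-one* reading, observing some of the variables leaves the model for any single other variable unchanged. On the *many-to-many* reading, it leaves the joint model for any group of other variables unchanged. Does each reading lead to a most cautious joint model, and is it the same one?

For two variables the readings agree, and the construction goes back to Walley [8, Section 9.3]. For more variables they differ. The main theorem of De Cooman, Miranda and Zaffalon [7, Theorem 21] says that both questions nevertheless have a positive answer. The common model is called the *independent natural extension*.

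Much of the difficulty comes from the fact that coherence also constrains conditional models on events of probability zero. The proof in Ref. [7] first treats precise marginals by a perturbation argument. It invokes Walley's Reduction and Finite Extension Theorems, an envelope theorem for conditional models, and a characterisation of weak coherence. It then passes to cones of desirable gambles, which it analyses in eight lemmas, using strict separation three times [7, Lemmas 33–40].

Later treatments work with sets of desirable gambles from the outset. De Cooman and Miranda [6] develop the whole theory in that language, still relying on strict separation [6, Lemma 2]. De Bock and De Cooman [5] combine the same separation lemma with maximal sets of desirable gambles to treat credal networks. De Bock [4] uses desirable gambles to treat two variables on arbitrary spaces. These works cover models that we do not consider. As a route to the theorem above, however, this method requires constructing a joint cone, proving that it is coherent, identifying its marginal and conditional cones, and translating back to lower previsions.

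**Aims and contributions.** We prove the theorem with ordinary probability mass functions, in two independent steps. Section 2 supplies the definitions.

In Section 3 we show that many-to-many independence is equivalent to *productivity*, an inequality that involves the unconditional model only. All the work concerning zero probabilities is done here, by choosing a set of variables of minimal size. In Ref. [7, Proposition 32], this equivalence is obtained only when all conditioning events have positive lower probability.

In Section 4 we consider the mass functions under which each variable, given all the others, obeys its marginal model. This class is closed under products and conditioning. It follows that its lower envelope is productive, and the theorem is then immediate.

Several ingredients are borrowed. The notions of independence and factorisation are those of Ref. [7]. Describing the joint model by linear constraints on mass functions goes back to Walley [8, Section 9.3] and Cozman [2]; De Bock [3, Section 6] gives such a description without positivity assumptions. Combining factorisation and external additivity into one identity follows De Bock [4, Theorem 21]. Passing to another probability when all conditioning events are null is familiar from the zero layers of Coletti and Scozzafava [1]. What appears to be new is the way that probability is chosen, the resulting equivalence, and its use to prove the theorem directly from the linear constraints.

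We conclude in Section 5. The proofs are in Appendix A, and use no result from Ref. [7].

## 2. COHERENT LOWER PREVISIONS

2.1. **Lower previsions and the envelope theorem.** Let $\mathscr X$ be a non-empty finite set, and $\mathscr L(\mathscr X)$ the space of real functions on it, called *gambles*. A real functional $\underline P$ on $\mathscr L(\mathscr X)$ is a *coherent lower prevision* if, for all gambles $f,g$ and all $\lambda\ge0$,

$$\underline P(f)\ge\min f,\qquad \underline P(\lambda f)=\lambda\underline P(f),\qquad \underline P(f+g)\ge\underline P(f)+\underline P(g).$$

A *linear prevision* $P$ is the expectation operator of a probability mass function. We write $P(A)$ for $P(\mathbb I_A)$, where $\mathbb I_A$ is the indicator of $A$. The set of linear previsions $P\ge\underline P$ is denoted by $\mathscr M(\underline P)$.

**Theorem 1** (Envelope theorem [8, Section 3.3]). *The pointwise infimum of a non-empty set of linear previsions is a coherent lower prevision. Conversely, if $\underline P$ is coherent, then $\underline P(f)=\min\{P(f)\colon P\in\mathscr M(\underline P)\}$ for every gamble $f$.*

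In particular, a coherent $\underline P$ is monotone, and $\underline P(f+c)=\underline P(f)+c$ for real $c$.

2.2. **Conditional lower previsions.** Fix variables $X_n$ with values in non-empty finite sets $\mathscr X_n$, where $n$ ranges over a non-empty finite set $N$. For $R\subseteq N$, the tuple $X_R$ ranges over $\mathscr X_R:=\times_{r\in R}\mathscr X_r$, and $\mathscr X_\emptyset$ is a singleton. Gambles and events on $\mathscr X_R$ are also regarded as gambles and events on $\mathscr X_N$ that depend only on $X_R$. We write $f(\cdot,x_I)$ for the gamble obtained by substituting $x_I$ for $X_I$ in $f$.

Let $I,O\subseteq N$ be disjoint. A (separately coherent) *conditional lower prevision* $\underline P_{O\cup I}(\cdot|X_I)$ assigns to each $x_I\in\mathscr X_I$ a coherent lower prevision on $\mathscr L(\mathscr X_O)$. For $f\in\mathscr L(\mathscr X_{O\cup I})$, the value of this lower prevision at $f(\cdot,x_I)$ is written $\underline P_{O\cup I}(f|x_I)$. Unconditional lower previsions are the case $I=\emptyset$.

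The judgement that $X_I$ is *epistemically irrelevant* to $X_O$ is expressed by assigning the same $\underline Q$ to every $x_I$:

$$\underline P_{O\cup I}(f|x_I):=\underline Q(f(\cdot,x_I)).\tag{1}$$

We say that this conditional lower prevision is *induced* by $\underline Q$.

2.3. **Coherence.** For $f\in\mathscr L(\mathscr X_{O\cup I})$, let $\operatorname{supp}_I(f):=\{x_I\colon f(\cdot,x_I)\ne0\}$ and

$$G_{O\cup I}(f|x_I):=\mathbb I_{\{x_I\}}\big[f(\cdot,x_I)-\underline P_{O\cup I}(f|x_I)\big],\qquad G_{O\cup I}(f|X_I):=\sum_{x_I\in\operatorname{supp}_I(f)}G_{O\cup I}(f|x_I).$$

The terms with $x_I\notin\operatorname{supp}_I(f)$ are zero, so the sum may equally be taken over all of $\mathscr X_I$.

Conditional lower previsions $\underline P_{O_j\cup I_j}(\cdot|X_{I_j})$, $j=1,\dots,m$, are (strongly) *coherent* if the following holds [7, Eq. (3)]. For all $f_j\in\mathscr L(\mathscr X_{O_j\cup I_j})$, all $k\in\{1,\dots,m\}$, all $g\in\mathscr L(\mathscr X_{O_k\cup I_k})$ and all $x_{I_k}\in\mathscr X_{I_k}$,

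$$\max_A\Big[\sum_{j=1}^mG_{O_j\cup I_j}(f_j|X_{I_j})-G_{O_k\cup I_k}(g|x_{I_k})\Big]\ge0,\quad\text{where } A:=\{x_{I_k}\}\cup\bigcup_{j=1}^m\operatorname{supp}_{I_j}(f_j).\tag{2}$$

Here $A$ is a union of events in $\mathscr X_N$. Taking some of the $f_j$ to be zero shows that a subfamily of a coherent family is coherent. A lower prevision $\underline P_N$ on $\mathscr L(\mathscr X_N)$ is *coherent with* a family if adding it to that family gives a coherent family.

## 3. FACTORISATION AND INDEPENDENCE

3.1. **The formal approach.** We first recall the properties that concern the joint model alone.

**Definition 1.** A coherent lower prevision $\underline P_N$ on $\mathscr L(\mathscr X_N)$ is called

(i) *productive* if $\underline P_N(f[g-\underline P_N(g)])\ge0$,

(ii) *strongly factorising* if $\underline P_N(fg)=\underline P_N(f\underline P_N(g))$,

(iii) *strongly externally additive* if $\underline P_N(h+g)=\underline P_N(h)+\underline P_N(g)$,

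in each case for all disjoint $I,O\subseteq N$, all $g\in\mathscr L(\mathscr X_O)$, and all $f,h\in\mathscr L(\mathscr X_I)$ with $f\ge0$. It is called *factorising* if the equality in (ii) holds whenever $O$ is a singleton and $f$ is a product of non-negative gambles on the separate $\mathscr X_i$, $i\in I$.

Applying (ii) to $g-\underline P_N(g)$ shows that strong factorisation implies productivity.

3.2. **The epistemic approach.** From now on, we fix coherent lower previsions $\underline P_n$ on $\mathscr L(\mathscr X_n)$, $n\in N$. The *$\mathscr X_O$-marginal* of a joint lower prevision is its restriction to $\mathscr L(\mathscr X_O)$.

**Definition 2** ([7, Definitions 4 and 5]). Let $\underline P_N$ be a coherent lower prevision on $\mathscr L(\mathscr X_N)$.

(i) It is *many-to-many independent* if it is coherent with the family of all $\underline P_{O\cup I}(\cdot|X_I)$ induced by its $\mathscr X_O$-marginals, for disjoint $I,O\subseteq N$. If its $\mathscr X_n$-marginals are moreover the $\underline P_n$, it is a *many-to-many independent product* of the $\underline P_n$.

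(ii) It is a *many-to-one independent product* of the $\underline P_n$ if it is coherent with the family of all $\underline P_{\{n\}\cup I}(\cdot|X_I)$ induced by $\underline P_n$, for $n\in N$ and $I\subseteq N\setminus\{n\}$.

A many-to-many independent product is also a many-to-one independent product, because the second family is then part of the first.

3.3. **Productivity characterises independence.** In one direction, the link between the two approaches is a single instance of Eq. (2).

**Lemma 2.** *Suppose that $\underline P_N$ is coherent with the conditional lower prevision induced by $\underline Q$ in Eq. (1). Then $\underline P_N(f[g-\underline Q(g)])\ge0$ for all $g\in\mathscr L(\mathscr X_O)$ and all non-negative $f\in\mathscr L(\mathscr X_I)$.*

The other direction is the main step of this paper.

**Theorem 3.** *A coherent lower prevision on $\mathscr L(\mathscr X_N)$ is many-to-many independent if and only if it is productive. In particular, every strongly factorising coherent lower prevision is many-to-many independent.*

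The last statement is Theorem 30 of Ref. [7] without its positivity assumption. Whether that assumption could be removed was left open there.

The idea of the proof is as follows. Productivity provides a linear prevision $P$ under which the gamble in Eq. (2) has non-negative expectation. The gamble vanishes outside $A$, so this suffices when $P(A)>0$. Otherwise, we overwrite as few variables as possible with constants so as to give $A$ positive probability. A conditioning event that now has positive probability must involve *all* the overwritten variables, or fewer would have done. The gamble that is contingent on this event depends on other variables, and so has not been affected.

**Example 1** (Minimality matters). Let $\mathscr X_1=\mathscr X_2=\{0,1\}$, and let $P$ put all its mass on $(0,0)$. One instance of Eq. (2) has the gamble

$$\mathbb I_{\{X_2=1\}}[-X_1-P(-X_1)]-\mathbb I_{\{X_1=1\}}[X_2-P(X_2)]=-2X_1X_2$$

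and the null event $A=\{X_1=1\}\cup\{X_2=1\}$. Overwriting both variables with $1$ moves the mass to a point of $A$ where the gamble is negative. Overwriting just one moves it to a point of $A$ where the gamble is zero, as required. ⧫

## 4. INDEPENDENT NATURAL EXTENSION

4.1. **The construction.** Lemma 2 tells us which constraints to impose. For $R\subseteq N$, let

$$\mathscr C_R:=\big\{f[g-\underline P_r(g)]\colon r\in R,\ g\in\mathscr L(\mathscr X_r),\ f\in\mathscr L(\mathscr X_{R\setminus\{r\}}),\ f\ge0\big\}.$$

Let $\mathscr M_R$ be the set of linear previsions on $\mathscr L(\mathscr X_R)$ that are non-negative on $\mathscr C_R$. These sets are closed under products and conditioning. Below, $P_I\times P_O$ is the linear prevision whose mass function is the product of those of $P_I$ and $P_O$.

**Lemma 4.** *Let $I,O\subseteq N$ be disjoint.*

(i) *If $P_I\in\mathscr M_I$ and $P_O\in\mathscr M_O$, then $P_I\times P_O\in\mathscr M_{I\cup O}$.*

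(ii) *If $P\in\mathscr M_{I\cup O}$, and $f\in\mathscr L(\mathscr X_I)$ is non-negative with $P(f)>0$, then the linear prevision $g\mapsto P(fg)/P(f)$ on $\mathscr L(\mathscr X_O)$ belongs to $\mathscr M_O$.*

By definition, $\mathscr M_\emptyset$ is a singleton and $\mathscr M_{\{n\}}=\mathscr M(\underline P_n)$. Hence every $\mathscr M_R$ is non-empty, by (i). It is also a closed subset of a simplex, so we may define

$$\underline E_R(f):=\min\{P(f)\colon P\in\mathscr M_R\},\qquad f\in\mathscr L(\mathscr X_R).$$

By Theorem 1, $\underline E_R$ is coherent and $\underline E_{\{n\}}=\underline P_n$. If a coherent $\underline P$ on $\mathscr L(\mathscr X_R)$ is non-negative on $\mathscr C_R$, then $\mathscr M(\underline P)\subseteq\mathscr M_R$, so $\underline P\ge\underline E_R$. Thus

$$\underline E_R\text{ is the smallest coherent lower prevision that is non-negative on }\mathscr C_R.\tag{3}$$

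4.2. **Marginalisation, factorisation and external additivity.** Each part of Lemma 4 gives one of the two inequalities in the following identity.

**Proposition 5.** *For all disjoint $I,O\subseteq N$, all $g\in\mathscr L(\mathscr X_O)$, and all $f,h\in\mathscr L(\mathscr X_I)$ with $f\ge0$,*

$$\underline E_{I\cup O}(h+fg)=\underline E_I\big(h+f\underline E_O(g)\big).\tag{4}$$

*Consequently, the $\mathscr X_R$-marginal of $\underline E_N$ is $\underline E_R$ for every $R\subseteq N$, and $\underline E_N$ is strongly factorising, productive and strongly externally additive.*

Combining this with Theorem 3 gives the main theorem.

**Theorem 6** (Independent natural extension). *The lower prevision $\underline E_N$ is both the pointwise smallest many-to-many independent product and the pointwise smallest many-to-one independent product of the $\underline P_n$, $n\in N$.*

We therefore also write $\otimes_{n\in N}\underline P_n$ for $\underline E_N$.

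4.3. **The explicit formula and associativity.** The other descriptions of $\underline E_N$ in Ref. [7], including Theorems 16 and 23 there, follow from statement (3).

**Proposition 7.** (i) *For every $f\in\mathscr L(\mathscr X_N)$,*

$$\underline E_N(f)=\sup_{\substack{h_n\in\mathscr L(\mathscr X_N)\\ n\in N}}\ \min_{z_N\in\mathscr X_N}\Big[f(z_N)-\sum_{n\in N}\big[h_n(z_N)-\underline P_n(h_n(\cdot,z_{N\setminus\{n\}}))\big]\Big].$$

(ii) *If $N_1,N_2$ is a partition of $N$, then $\underline E_N=\underline E_{N_1}\otimes\underline E_{N_2}$, where $X_{N_1}$ and $X_{N_2}$ are treated as single variables.*

(iii) *Among the coherent lower previsions with marginals $\underline P_n$, $n\in N$, the lower prevision $\underline E_N$ is the smallest factorising one and the smallest strongly factorising one.*

4.4. **Conditional marginals.** Suppose that every model is also conditional on a further finite-valued variable $Y$. As observed in Ref. [7, Theorem 11], coherence can then be checked separately for each value $y$. Indeed, an instance of Eq. (2) for the models at $y$ becomes one for the whole family when its gambles are multiplied by $\mathbb I_{\{y\}}$. Conversely, an instance for the whole family restricts on $\{Y=y\}$ to one for the models at $y$, where $y$ is the value in the subtracted term. Applying Theorem 6 for each $y$ therefore gives its conditional version.

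## 5. CONCLUSIONS

The existence of the independent natural extension rests on two facts. The mass functions that satisfy the many-to-one constraints are closed under products and conditioning, which makes their lower envelope productive. And productivity implies strong coherence with all the many-to-many irrelevance judgements, whatever probabilities are zero.

The second fact holds for every joint model, so many-to-many independence on finite spaces can always be verified through unconditional inequalities. Our argument uses that each variable has finitely many values, so that Eq. (2) involves finitely many conditioning events. We make no claim about infinite spaces, for which see Ref. [4].

## REFERENCES

[1] Giulianella Coletti and Romano Scozzafava. *Probabilistic Logic in a Coherent Setting*. Kluwer, 2002.

[2] Fabio G. Cozman. Credal networks. *Artificial Intelligence*, 120:199–233, 2000.

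[3] Jasper De Bock. Credal networks under epistemic irrelevance. arXiv:1701.08661, 2017.

[4] Jasper De Bock. Independent natural extension for infinite spaces: Williams-coherence to the rescue. *Proceedings of Machine Learning Research*, 62:121–132, 2017. Numbering as in arXiv:1701.07295.

[5] Jasper De Bock and Gert de Cooman. Credal nets under epistemic irrelevance. arXiv:1208.1136, 2012.

[6] Gert de Cooman and Enrique Miranda. Irrelevant and independent natural extension for sets of desirable gambles. *Journal of Artificial Intelligence Research*, 45:601–640, 2012.

[7] Gert de Cooman, Enrique Miranda, and Marco Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

[8] Peter Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.

## APPENDIX A. PROOFS OF RESULTS

*Proof of Lemma 2.* Let $u:=f[g-\underline Q(g)]$. Since $f\ge0$, we have $u=G_{O\cup I}(fg|X_I)$. Apply Eq. (2) with $u$ as the only added term and the unconditional $u-\underline P_N(u)$ as the subtracted term. Their difference is the constant $\underline P_N(u)$, which is therefore non-negative. □

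*Proof of Theorem 3.* Many-to-many independence implies productivity by Lemma 2.

Conversely, let $\underline P_N$ be productive. Take an instance of Eq. (2) for $\underline P_N$ and the family in Definition 2(i). Expand the sums over the supports and renumber the terms. We must then show that $\max_AF\ge0$, where

$$F=\sum_{j=1}^{\ell}\mathbb I_{B_j}h_j-\mathbb I_{B_0}h_0,\qquad A=\bigcup_{j=0}^{\ell}B_j.$$

Here each event $B_j$ prescribes the value of some tuple $X_{I_j}$, and each $h_j\in\mathscr L(\mathscr X_{N\setminus I_j})$ satisfies $\underline P_N(h_j)=0$.

By Theorem 1, there is a $P\in\mathscr M(\underline P_N)$ with $P(h_0)=0$. For every $j$ and every event $C$ depending only on $X_{I_j}$,

$$P(\mathbb I_Ch_j)\ge0,\quad\text{with equality if }j=0.\tag{5}$$

The inequality follows from productivity. Equality holds for $j=0$ because the non-negative numbers $P(\mathbb I_Ch_0)$ and $P(\mathbb I_{C^c}h_0)$ add up to $P(h_0)=0$.

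For $S\subseteq N$ and $z\in\mathscr X_N$, define the linear prevision

$$P^{S,z}(f):=P(f(\cdot,z_S)),\qquad f\in\mathscr L(\mathscr X_N).$$

It describes drawing $X_N$ from $P$ and then overwriting $X_S$ with $z_S$. Among the pairs with $P^{S,z}(A)>0$, choose one with $|S|$ minimal, and let $Q:=P^{S,z}$. Such pairs exist: take $S=N$ and $z\in A$. We claim that

$$Q(\mathbb I_{B_j}h_j)\ge0,\quad\text{with equality if }j=0.\tag{6}$$

This is clear if $Q(B_j)=0$. If $Q(B_j)>0$, then, since $B_j$ depends only on $X_{I_j}$,

$$P^{S\cap I_j,z}(A)\ge P^{S\cap I_j,z}(B_j)=Q(B_j)>0.$$

Minimality forces $S\subseteq I_j$. Substituting $z_S$ therefore leaves $h_j$ unchanged, and turns $\mathbb I_{B_j}$ into the indicator of an event $C$ depending only on $X_{I_j}$. So $Q(\mathbb I_{B_j}h_j)=P(\mathbb I_Ch_j)$, and (6) follows from (5).

By (6), $Q(F)\ge0$. Since $F$ vanishes outside $A$ and $Q(A)>0$, the gamble $F$ cannot be negative everywhere on $A$. This proves the equivalence. The last statement follows because strong factorisation implies productivity. □

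*Proof of Lemma 4.* (i) Let $u=f[g-\underline P_r(g)]\in\mathscr C_{I\cup O}$. By symmetry, we may assume that $r\in O$. Then $u(\cdot,x_I)\in\mathscr C_O$ for every $x_I$, so

$$(P_I\times P_O)(u)=\sum_{x_I\in\mathscr X_I}P_I(\{x_I\})\,P_O(u(\cdot,x_I))\ge0.$$

(ii) If $u\in\mathscr C_O$, then $fu\in\mathscr C_{I\cup O}$, so $P(fu)\ge0$. □

*Proof of Proposition 5.* Let $v:=h+f\underline E_O(g)$, and take any $P\in\mathscr M_{I\cup O}$. Then $P(fg)\ge P(f)\underline E_O(g)$: this follows from Lemma 4(ii) if $P(f)>0$, and both sides vanish if $P(f)=0$. Lemma 4(ii), with $I$ and $O$ interchanged and the constant weight $1$, also shows that the $\mathscr X_I$-marginal of $P$ lies in $\mathscr M_I$. Hence

$$P(h+fg)\ge P(v)\ge\underline E_I(v).$$

To attain this bound, choose $P_O\in\mathscr M_O$ with $P_O(g)=\underline E_O(g)$, and $P_I\in\mathscr M_I$ with $P_I(v)=\underline E_I(v)$. Their product lies in $\mathscr M_{I\cup O}$ by Lemma 4(i), and $(P_I\times P_O)(h+fg)=P_I(v)=\underline E_I(v)$. This proves Eq. (4).

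Taking $I=R$, $O=N\setminus R$ and $f=0$ gives the marginalisation property. We may therefore replace all three lower previsions in Eq. (4) by $\underline E_N$. Then $h=0$ gives strong factorisation, and hence productivity, while $f=1$ gives strong external additivity. □

*Proof of Theorem 6.* By Proposition 5, $\underline E_N$ is productive and has marginals $\underline E_{\{n\}}=\underline P_n$. By Theorem 3, it is a many-to-many, and hence a many-to-one, independent product.

Any independent product of either kind is a many-to-one independent product. It is therefore non-negative on $\mathscr C_N$ by Lemma 2, and dominates $\underline E_N$ by (3). □

*Proof of Proposition 7.* (i) Denote the right-hand side by $\underline F(f)$. For $h\in\mathscr L(\mathscr X_N)$, let

$$G_n(h):=\sum_{x\in\mathscr X_{N\setminus\{n\}}}\mathbb I_{\{x\}}\big[h(\cdot,x)-\underline P_n(h(\cdot,x))\big],$$

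so that $\underline F(f)=\sup_{(h_n)}\min[f-\sum_nG_n(h_n)]$. Each $G_n(h_n)$ is a sum of elements of $\mathscr C_N$, so $\min[f-\sum_nG_n(h_n)]\le P(f)$ for every $P\in\mathscr M_N$. Together with the choice $h_n=0$ for all $n$, this gives

$$\min f\le\underline F(f)\le\underline E_N(f).$$

In particular, $\underline F$ is real-valued and $\underline F(0)=0$. The maps $G_n$ are positively homogeneous and pointwise subadditive, so $\underline F$ is positively homogeneous and superadditive. Thus $\underline F$ is coherent.

Any $u=f[g-\underline P_r(g)]\in\mathscr C_N$ equals $G_r(fg)$. Choosing $h_r=fg$ and all other $h_n=0$ gives $\underline F(u)\ge0$. Hence $\underline F\ge\underline E_N$ by (3).

(ii) Let $\underline H:=\underline E_{N_1}\otimes\underline E_{N_2}$. By (3), applied to the two variables $X_{N_1}$ and $X_{N_2}$, it is the smallest coherent lower prevision that is non-negative on the gambles

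$$f[g-\underline E_O(g)],\qquad \{I,O\}=\{N_1,N_2\},\quad g\in\mathscr L(\mathscr X_O),\quad 0\le f\in\mathscr L(\mathscr X_I).$$

By Proposition 5, $\underline E_N$ is non-negative on them, so $\underline E_N\ge\underline H$.

Conversely, let $u=f[g-\underline P_r(g)]\in\mathscr C_N$. Let $O$ be the block containing $r$, and $I$ the other block. Each $u(\cdot,x_I)$ lies in $\mathscr C_O$, so $\underline E_O(u(\cdot,x_I))\ge0$. Therefore

$$u\ge\sum_{x_I\in\mathscr X_I}\mathbb I_{\{x_I\}}\big[u(\cdot,x_I)-\underline E_O(u(\cdot,x_I))\big].$$

Monotonicity and superadditivity give $\underline H(u)\ge0$. Hence $\underline H\ge\underline E_N$ by (3).

(iii) By Proposition 5, $\underline E_N$ has the given marginals and is strongly factorising, hence factorising. If $\underline P_N$ is factorising with these marginals, then

$$\underline P_N\big(\mathbb I_{\{x\}}[g-\underline P_n(g)]\big)=\underline P_N(\mathbb I_{\{x\}}\cdot0)=0$$

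for all $n\in N$, $x\in\mathscr X_{N\setminus\{n\}}$ and $g\in\mathscr L(\mathscr X_n)$. Every element of $\mathscr C_N$ is a non-negative linear combination of such gambles. So $\underline P_N$ is non-negative on $\mathscr C_N$, and $\underline P_N\ge\underline E_N$ by (3). □
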